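# Integer Event Times Can Make Periodic Timetabling Proofs Exponentially Shorter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Periodic Event Scheduling Problem (PESP), the event times may be declared integer or left continuous without changing feasibility or the optimal value. We show that this choice can change the size of proofs exponentially, and that the second Chvátal closure suffices to make the difference.

First, for every fixed period time $T\ge5$ we construct instances with $O(n)$ arcs whose optimal value, with integer times, is proved by $O(n)$ cuts of Chvátal rank at most two. With continuous times, in the cycle formulation for any cycle basis, every branch-and-cut proof of the exact optimal value has at least $(3/2)^n$ leaves. This holds for arbitrary split disjunctions and any number of split cuts at every node.

Second, for every fixed $T\ge60$ we construct infeasible instances with $O(n)$ arcs whose second Chvátal closure is empty. With continuous times they survive $n-1$ split closures. After $n/4$ closures at the root, branch-and-bound still needs $2^{n/6}$ leaves.

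Third, for every fixed $T\ge60$, the worst-case number of Chvátal closures needed to certify infeasibility is linear in the number of events.

## 1 Introduction

Periodic timetables computed by integer programming have been in daily operation for two decades [11]. The underlying model is the Periodic Event Scheduling Problem (PESP) of Serafini and Ukovich [18]. Its LP relaxation is very weak, and much work has gone into strengthening it. The main families of cuts are the cycle inequalities [16], the change-cycle inequalities [15], and the flip inequalities [13]. Lindner and Masing [14] proved that the flip inequalities describe the split closure.

The model has two kinds of variables, event times and periodical offsets. The offsets must be integer. By total unimodularity the event times can be taken integer too, but the usual approach leaves them continuous. Liebchen and Swarat [12] studied the pure integer program instead. They gave infeasible instances on wheel graphs whose first Chvátal closure is nonempty and whose second is empty. Their certificates, the *multi-circuit cuts*, involve only offsets and make no use of integer times. They also introduced *reversed-arc cuts*, which do involve the times, but did not pursue them.

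This leaves two questions. How much can the second closure do that the usual mixed-integer methods cannot? And when it does not certify infeasibility, how many more closures are needed?

In Section 4 we give optimization instances that are solved by one round of cuts on top of cycle inequalities and reversed-arc cuts. With continuous times, proving their exact optimal value takes an exponential branch-and-cut tree, whatever the cycle basis, the disjunctions, and the number and rank of the split cuts. In Section 5 we turn to infeasibility, where no tolerance on the objective can help. There the second Chvátal closure succeeds, while linearly many split closures followed by any subexponential branching tree fail. In Section 6 we answer the second question up to a constant factor, for every fixed period time of at least 60.

Lower bounds for general disjunctions are known outside timetabling. Dadush and Tiwari [3] give an exponential bound for a compact mixed-integer program, without cuts. The exponential bounds of Dey, Dubey and Molinaro [6] concern formulations with exponentially many constraints. Dash [4] and Gläser and Pfetsch [8] treat compact pure integer programs, which our size bounds do not cover, and obtain bounds exponential in a fractional power of the input size. We know of no earlier bound that is exponential in the number of variables and constraints and allows both arbitrary splits and unlimited split cuts. Our results also quantify what can be gained from implied integrality, whose detection is studied in [9].

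## 2 Two IPs for PESP

An instance consists of a directed graph $D=(V,A)$, an integer period time $T$, and an integer *window* $[\ell_a,u_a]$ with $u_a-\ell_a<T$ for each arc. Parallel arcs are allowed. The variables are the event times $\pi\in\mathbb R^V$ and the offsets $p\in\mathbb R^A$. The *tension* of $a=(i,j)$ is $x_a:=\pi_j-\pi_i+Tp_a$, and the LP relaxation is

$$P:=\{(\pi,p)\mid \ell_a\le x_a\le u_a\ \text{ for all }a\in A\}.\tag{1}$$

As in [12], we put no explicit bounds on the variables. Shifting a window by a multiple of $T$ only translates an offset, so we allow negative bounds.

The *mixed-integer model* requires $p$ to be integer. The *pure integer model* requires $\pi$ to be integer as well.

**Lemma 1 ([16], see also [12]).** *The two models agree on feasibility and on the optimal value of every linear function of the tensions.*

The *cycle formulation* uses the tensions as continuous variables, with one integer variable for each circuit of an integral cycle basis. Its relaxation is a linear image of $P$, and its integer variables are integer combinations of offsets. Every disjunction or cut for it therefore pulls back to one for (1). So our lower bounds for the mixed-integer model hold for every cycle basis.

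## 3 Closures and Branch-and-Cut

The *Chvátal closure* of a rational polyhedron $Q$ is obtained by rounding down the right-hand side of every valid inequality with integer coefficients. We write $P^{(k)}$ for the $k$-th Chvátal closure of $P$ in the pure integer model.

A *split* is a disjunction $c^\top p\le\delta\ \vee\ c^\top p\ge\delta+1$ with $c$ and $\delta$ integer. A *split cut* for $Q$ is an inequality valid for the points of $Q$ that satisfy some fixed split. A point lies in the *split closure* $S(Q)$ if, for every split, it is a convex combination of points of $Q$ that satisfy that split. We write $S^k$ for the iterates, and $S_*^k$ if splits may also have integer coefficients on $\pi$. Then $S_*^k(P)\subseteq P^{(k)}$.

### 3.1 Valid Inequalities

Let $C$ be an oriented circuit. On forward arcs put $(\tilde x_a,\tilde\ell_a,\tilde u_a):=(x_a,\ell_a,u_a)$. On backward arcs put $(\tilde x_a,\tilde\ell_a,\tilde u_a):=(-x_a,-u_a,-\ell_a)$. The *offset* of $C$ is $z_C:=\frac1T\sum_{a\in C}\tilde x_a$, which is a signed sum of variables $p_a$.

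**Lemma 2.** *For every $R\subseteq C$, the following inequality is valid for $P^{(1)}$:*

$$z_C-\sum_{a\in R}(\tilde x_a-\tilde\ell_a)\ \le\ \Big\lfloor\frac1T\Big(\sum_{a\in R}\tilde\ell_a+\sum_{a\in C\setminus R}\tilde u_a\Big)\Big\rfloor.\tag{2}$$

*Proof.* The left-hand side has integer coefficients and equals

$$\frac1T\Big(\sum_{a\in R}\tilde\ell_a+\sum_{a\in C\setminus R}\tilde x_a\Big)-\frac{T-1}{T}\sum_{a\in R}(\tilde x_a-\tilde\ell_a).$$

Apply the bounds of (1) and round. □

For $R=\emptyset$ these are the cycle inequalities, and for $|R|=1$ they are the reversed-arc cuts of [12]. Section 5 also uses $|R|=2$.

Call $C$ *narrow* if $\sum_C\tilde\ell_a>-T$ and $\sum_C\tilde u_a<T$. The cycle inequalities for its two orientations then give $z_C=0$ on $P^{(1)}$.

Cycle, change-cycle and flip inequalities are valid for $S(P)$ [14]. Multi-circuit cuts are rounded combinations of cycle inequalities, so they are valid for $S^2(P)$.

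### 3.2 Branch-and-Cut Trees

A *cut of order $q$* for $Q$ is an inequality valid for all points of $Q$ at which $q$ chosen integer linear forms in $p$ take integer values. These are the lattice cuts of [5]. Split cuts, and hence Gomory mixed-integer cuts, have order one.

A *branch-and-cut tree* for the mixed-integer model is a finite tree of polyhedra with root $P$. An inner node either has two children, given by a split, or one child, given by a cut. The tree proves a bound if that bound is valid at every leaf. Every mixed-integer feasible point belongs to exactly one leaf.

The inequalities of (1) and the branching constraints have *rank* zero. A split cut derived from inequalities of rank less than $r$ has rank at most $r$.

## 4 PESP Instances on Torus Grids

Fix integers $d\ge2$ and $T>d^2$. Let $g_1,\dots,g_d$ be the unit vectors of $\mathbb Z^d$, and let $g_0:=-(g_1+\dots+g_d)$. Put $\ell_0:=-d$ and $\ell_1:=\dots:=\ell_d:=0$.

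A *torus* has the events $\mathbb Z_T^d$ and one further event $w$. Its arcs are:

- a *grid arc* $(\alpha,\alpha+g_i)$ with window $[\ell_i,\ell_i+d]$, for every $\alpha\in\mathbb Z_T^d$ and $i=0,\dots,d$;
- an arc $(w,g_i)$ with window $[\ell_i,\ell_i+d]$, for $i=0,\dots,d$;
- an arc $(0,w)$ with window $[0,1]$, whose tension we call $y$.

The instance $I_n$ consists of $n$ tori that share the event $0$. The objective is to maximize $y_1+\dots+y_n$. Reversing the arcs $(0,w)$ turns this into the usual minimization problem, with weights zero and one. For fixed $d$ and $T$ there are $O(n)$ arcs.

**Lemma 3.** *Let $t_0,\dots,t_d\ge0$ have sum $d$, and let $0\le y\le\min_i t_i$. The relaxation of one torus has a point with $\pi_0=0$ and this value of $y$. Its coordinates are integer linear forms in $(t,y)$, and its offsets depend only on $t$.*

*Proof.* Represent events by vectors in $\{0,\dots,T-1\}^d$. Put $\bar t:=(t_1,\dots,t_d)$, $\pi_\alpha:=\alpha^\top\bar t$ and $\pi_w:=y$. If the head of a grid arc is represented by $\alpha+g_i-Tq$, give it the offset $q^\top\bar t$. Its tension is then $g_i^\top\bar t=\ell_i+t_i$.

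Give $(w,g_i)$ the offset of $(0,g_i)$, so that its tension is $\ell_i+t_i-y$. Give $(0,w)$ offset zero. All windows are respected. □

For $d=2$, the parameters $(t,y)$ range over a pyramid of the kind used by Cook, Kannan and Schrijver [2] to show that split cuts need not terminate. See [5] for cuts of higher order. We use their idea below.

### 4.1 Integer Event Times

**Theorem 1.** *The optimal value of $I_n$ is zero. In the pure integer model, $O(n)$ cuts of Chvátal rank at most two prove this without branching.*

*Proof.* Lemma 3 with integer $t$ and $y=0$ gives a solution of value zero. We show that $y\le0$ holds on $P^{(2)}$ for each torus.

The following circuits are narrow, because $T>d^2\ge2d$:

- the squares spanned by two directions $g_i$ and $g_j$, with total tension in $[-2d,2d]$;
- the circuits that start at some $\alpha$ and follow $g_0,g_1,\dots,g_d$, with total tension in $[-d,d^2]$;
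- the triangles on $0,w,g_i$, with total tension in $[-d,d+1]$.

So all of them have offset zero on $P^{(1)}$.

The grid arcs of direction $i$ form $T^{d-1}$ straight circuits of length $T$. Two neighboring ones differ by a sum of squares. Hence they all have the same offset on $P^{(1)}$, which we write as $\ell_i+t_i$. The circuits of the second kind together contain every grid arc exactly once. Summing them gives $\sum_i(\ell_i+t_i)=0$, that is,

$$t_0+\dots+t_d=d.\tag{3}$$

In the straight circuit of direction $i$ through $0$, replace the first arc by the path through $w$. By the triangles, the offset is still $\ell_i+t_i$. Apply (2) to the reverse of this circuit, with $R=\{(0,w)\}$:

$$-(\ell_i+t_i)-(1-y)\le\Big\lfloor\frac{-1-T\ell_i}{T}\Big\rfloor=-\ell_i-1.$$

Thus $y\le t_i$ for all $i$. With (3) we get $y\le d/(d+1)$ on $P^{(1)}$, and one more cut gives $y\le0$. Each torus uses a constant number of cuts. □

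### 4.2 Continuous Event Times

For $a\in\{0,\dots,d\}^n$, let $X(a)$ be the point given by Lemma 3 when torus $b$ has $t_{a_b}=d$, all other $t_i=0$, and $y=0$. These $(d+1)^n$ points are integer and feasible. All their offsets are multiples of $d$.

**Theorem 2.** *In the mixed-integer model, every branch-and-cut tree for $I_n$ that proves $\sum_by_b\le0$ with cuts of order at most $d-1$ has at least $(1+1/d)^n$ leaves. In particular, for $d=2$ and arbitrary split cuts it has at least $(3/2)^n$ leaves.*

*Proof.* Suppose that a leaf contains $X(a^0),\dots,X(a^d)$, where the entries $a^0_b,\dots,a^d_b$ are distinct for some $b$. Let $\Sigma$ be the convex hull of these points. Every node on the path to the leaf contains $\Sigma$. Let $e$ be the direction that increases $\pi_w$ in torus $b$.

We claim that every node on this path has the following property: for each $U$ in the relative interior of $\Sigma$, it contains $U+\eta e$ for some $\eta>0$. By convexity, it is enough to check this for one such $U$.

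At the root, take the centroid. It has $t_i=d/(d+1)$ for all $i$ in torus $b$, so Lemma 3 applies. A branching step preserves the property, because its constraint holds on $\Sigma$ and involves only offsets.

Now consider a cut with forms $c_1,\dots,c_q$, where $q\le d-1$. These forms map $\Sigma$ onto $d\Pi$, for an integer polytope $\Pi$ of dimension $m\le d-1$. Add up $m+1$ affinely independent vertices of $\Pi$ and any $d-m-1$ further vertices, with repetition allowed. The result is an integer point in the relative interior of $d\Pi$. It has a preimage $U$ in the relative interior of $\Sigma$. All $q$ forms are integer at $U+\eta e$, so the cut does not remove this point. This proves the claim.

The leaf therefore contains a point of positive objective value, a contradiction. Hence, for each leaf and each $b$, some value of $a_b$ is missing among the points $X(a)$ in that leaf. Each leaf thus contains at most $d^n$ of the $(d+1)^n$ points. □

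Theorem 2 concerns the exact optimal value. For cuts of bounded rank, even a gap linear in $n$ remains.

**Theorem 3.** *Let $d=2$. If a branch-and-cut tree for $I_n$ has fewer than $e^{n/36}$ leaves and uses only split cuts of rank at most $r$, then some leaf contains a point of value at least $n/(18\cdot2^r)$.*

*Proof.* Some leaf contains $X(a)$ for more than a fraction $e^{-n/36}$ of all $a\in\{0,1,2\}^n$. Fix one such $a$.

By Hoeffding's inequality, at most a fraction $e^{-n/18}$ of all vectors differ from $a$ in at most $n/2$ positions. So the leaf contains some $X(a')$ where $a'$ differs from $a$ in $m>n/2$ positions. Likewise, at most a fraction $e^{-m/18}$ of all vectors take the third symbol in at most $m/6$ of these positions. So the leaf also contains some $X(a'')$ such that $a,a',a''$ are pairwise distinct in more than $n/12$ positions.

Call the three points $X_1,X_2,X_3$, and let $G$ be their centroid. Raising $y$ to $2/3$ in each of these tori gives a point $U\in P$ of value more than $n/18$, with the same offsets as $G$. Let $Q$ be $P$ intersected with the branching constraints of the leaf. Then $U\in Q$, and the leaf contains $S^r(Q)$. It suffices to show that whenever a polyhedron contains $X_1,X_2,X_3$ and a point $U$ with the offsets of $G$, its split closure contains $(U+G)/2$.

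Take a split $(c,\delta)$ that $G$ violates. The values of $c^\top p$ at the $X_i$ are even. After replacing $(c,\delta)$ by $(-c,-\delta-1)$ if necessary, their mean is $\delta+2/3$. So $\delta$ is even, and the largest value, say at $X_1$, is at least $\delta+2$.

Consequently $W:=\frac34U+\frac14X_1$ has value at least $\delta+1$, and $M:=\frac12(X_2+X_3)$ has value at most $\delta$. Finally, $\frac23W+\frac13M=(U+G)/2$. □

## 5 PESP Instances on Fans of Blocks

A solver that rounds its objective bound only has to bring the gap below one. Theorem 3 then applies up to logarithmic rank. We now construct infeasible instances that withstand linear rank at the root. As for the wheels of [12] and for Jeroslow's example [10], the obstruction is a parity. Here, however, it is not linear in the offsets.

Throughout this section, $T\ge60$.

### 5.1 Blocks

A *block* is specified by a set $\Omega\subseteq\{0,1\}^r$ of *patterns* $\sigma$, on which no bit $\sigma_j$ is constant, and a set of functions $\Omega\to\{-1,\dots,3\}$, called *base events*. Two base events are distinguished as *entry* and *exit*. For every base event $e$ and every bit $j$ we add a new event $e^j:=e+15\sigma_j$, called a *$j$-copy*.

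Any two events are joined by a *short arc*, directed from the base event to the copy if there is one of each. The *profile* of a short arc $(e,f)$ is the function $f-e$. Parallel to each short arc from a base event $e$ to a $j$-copy $f$, there is a *long arc of bit $j$* with profile $f-e-T\sigma_j$. The window of an arc runs from the minimum to the maximum of its profile.

Short windows lie in $[-19,19]$. They lie in $[-4,4]$ between two base events or two $j$-copies. Long windows lie in $[11-T,4]$.

The *fan* of length $n$ consists of $n$ identical blocks, where the exit $v_i$ of block $i$ is the entry of block $i+1$. The first entry is $v_0$. A hub $h$ has a *spoke* to each $v_i$, with window $[0,0]$ for $i=0$, window $[1,1]$ for $i=n$, and window $[0,2]$ otherwise. For a fixed block, the fan has $O(n)$ arcs and bounded treewidth.

For each event $e$, fix a path of spokes and short arcs from $h$ to $e$. Let $\tau[e]$ be its signed tension sum, which is an integer linear form in $(\pi,p)$.

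**Lemma 4.** *On $P^{(1)}$, every spoke or short arc $(e,f)$ has tension $\tau[f]-\tau[e]$. In each block there are integer linear forms $\xi_j$ such that every long arc $(e,f)$ of bit $j$ has tension $\tau[f]-\tau[e]-T\xi_j$ on $P^{(1)}$.*

*Proof.* The spokes and short arcs form a chordal graph, so triangles generate its cycle space. These triangles are narrow, since $3\cdot19<T$. This gives the first claim.

A long arc $a$ with parallel short arc $a'$ has tension $x_{a'}-T(p_{a'}-p_a)$. Two long arcs of bit $j$ with a common endpoint form a triangle with the short arc between their other endpoints. This triangle is narrow, since its total tension is at most $(T-7)+4$ in absolute value. So $p_{a'}-p_a$ is the same for both long arcs. The long arcs of bit $j$ form a connected graph, which gives the second claim. □

A *literal* $\zeta$ is $\sigma_j$ or $1-\sigma_j$. We write $\hat\zeta$ for $\xi_j$ or $1-\xi_j$, respectively.

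**Lemma 5.** *Let $e_0,\dots,e_m$ be distinct base events, let $\Delta_i:=e_i-e_{i-1}$, and let $R\subseteq\{1,\dots,m\}$. Suppose that on every pattern with $\zeta=1$,*

$$\Delta_i=\max_\Omega\Delta_i\ \text{ for } i\notin R,\qquad\text{and}\qquad\sum_{i\in R}\big(\Delta_i-\min_\Omega\Delta_i\big)=1.$$

*Then on $P^{(1)}$,*

$$\sum_{i\in R}\big(\tau[e_i]-\tau[e_{i-1}]-\min_\Omega\Delta_i\big)\ge\hat\zeta.\tag{4}$$

*Proof.* Put $K:=\sum_{i\in R}\min\Delta_i+\sum_{i\notin R}\max\Delta_i$. On patterns with $\zeta=1$ we have $e_0-e_m=-K-1$. Close the path of short arcs $e_0,\dots,e_m$ to a circuit $C$ through the copy $e_m^j$.

If $\zeta=\sigma_j$, go to the copy by the short arc and return against the long arc. The signed profiles are $15\sigma_j$ and $e_0-e_m+(T-15)\sigma_j$. Both are maximal where $\sigma_j=1$, so their upper bounds sum to $T-K-1$. The right-hand side of (2) is therefore $0$, and $z_C=\hat\zeta$ by Lemma 4.

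If $\zeta=1-\sigma_j$, go by the long arc and return against the short arc. The signed profiles are $(15-T)\sigma_j$ and $e_0-e_m-15\sigma_j$. Both are maximal where $\sigma_j=0$, so their upper bounds sum to $-K-1$. The right-hand side of (2) is $-1$, and $z_C=\hat\zeta-1$.

In both cases (2) becomes (4). □

Apply Lemma 5 with $m=1$ in both directions. For base events $e$ and $f$ it gives

$$f-e=\sigma_j\quad\Longrightarrow\quad\tau[f]-\tau[e]=\xi_j\ \text{ on }P^{(1)}.\tag{5}$$

### 5.2 Integer Event Times

The *product block* has $\Omega=\{0,1\}^4$. With $Y:=\sigma_1\sigma_2$, its base events are

$$0,\quad\sigma_1,\quad Y,\quad Y+\sigma_1,\quad Y+\sigma_1+\sigma_2,\quad Y-\sigma_2,\quad 2Y,$$

together with the six corresponding nonzero functions of $\sigma_3$, $\sigma_4$ and $Y':=\sigma_3\sigma_4$. The entry is $2Y'$ and the exit is $2Y$. Let $F_n$ be the fan of $n$ product blocks.

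**Theorem 4.** *For $F_n$ we have $P^{(2)}=\emptyset$, and $O(n)$ cuts certify this.*

*Proof.* Apply Lemma 5 with $\zeta=1-\sigma_2$ and $R=\{1,3\}$ to the two paths

$$(Y+\sigma_1+\sigma_2,\ 2Y,\ Y,\ \sigma_1)\qquad\text{and}\qquad(2Y,\ Y+\sigma_1,\ \sigma_1,\ Y-\sigma_2).$$

In both, the middle difference is $-Y$, which is maximal when $\sigma_2=0$. The other two differences are $Y-\sigma_1-\sigma_2$, with minimum $-1$, and $\sigma_1-Y$, with minimum $0$. When $\sigma_2=0$, they exceed their minima by $1-\sigma_1$ and $\sigma_1$. So the lemma applies and gives

$$\begin{aligned}\tau[2Y]-\tau[Y+\sigma_1+\sigma_2]+\tau[\sigma_1]-\tau[Y]&\ge-\xi_2,\\ \tau[Y+\sigma_1]-\tau[2Y]+\tau[Y-\sigma_2]-\tau[\sigma_1]&\ge-\xi_2.\end{aligned}$$

After substituting (5), these are the two directions of the equation $\tau[2Y]+\tau[0]=2\tau[Y]$. The same holds for $Y'$. Hence in block $i$,

$$\tau[v_i]-\tau[v_{i-1}]=2\big(\tau[Y]-\tau[Y']\big).$$

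The spokes force $\tau[v_n]-\tau[v_0]=1$. So the sum of $\tau[Y]-\tau[Y']$ over all blocks is an integer linear form that equals $1/2$ on $P^{(1)}$. Rounding it yields $P^{(2)}=\emptyset$. Each block uses a constant number of cuts. □

### 5.3 Continuous Event Times

We first describe points of $P$ for a general fan. Let $s:=\text{exit}-\text{entry}$. Given probability distributions $\mu_1,\dots,\mu_n$ on $\Omega$, put $\pi_h:=\pi_{v_0}:=10$, and in block $i$ put

$$\pi_e:=\pi_{v_{i-1}}+\mathbb E_{\mu_i}[e-\text{entry}].$$

Give each long arc of bit $j$ in block $i$ the offset $-\mathbb E_{\mu_i}\sigma_j$, and give all other arcs offset zero. The tension of a block arc is then its expected profile. So the point lies in $P$ provided that the *levels* $\lambda_i:=\sum_{i'\le i}\mathbb E_{\mu_{i'}}s$ lie in $[0,2]$ and $\lambda_n=1$. The point depends affinely on the expectations of the bits and base events.

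Suppose that we have three distributions $\mu^0,\mu^+,\mu^-$ with these properties:

- Under $\mu^0$, always $s=0$.
- Under $\mu^\pm$, the values $s=0$ and $s=\pm2$ each have probability $1/2$.
- All bits and base events have the same expectation under $\mu^0$ as under $\frac12(\mu^++\mu^-)$.

A *state* is a point of the following form. A nonempty set $J$ of blocks is *open*, and every other block carries a single pattern. Let $j:=\min J$. All levels before $j$ are $0$ or $2$. Block $j$ carries $\mu^+$ if $\lambda_{j-1}=0$, and $\mu^-$ if $\lambda_{j-1}=2$. Later open blocks carry $\mu^0$, and later closed blocks carry patterns with $s=0$. All levels from $j$ on equal $1$, so every state lies in $P$.

**Lemma 6.** *Let $|J|\ge2$ and $i\in J$. A state with open set $J$ is a convex combination of states with open set $J\setminus\{i\}$ and the same patterns outside $J$.*

*Proof.* Draw a pattern for block $i$ from its distribution. If $i\ne\min J$, the result is a state, and its expectation is the given one.

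If $i=\min J$, the new level $\lambda_i$ is $0$ or $2$, each with probability $1/2$. Give the next open block $\mu^+$ or $\mu^-$ accordingly. The result is a state, and the third property shows that its expectation is the given one. □

The next proof combines the half-integral point argument of Chvátal, Cook and Hartmann [1] with a midpoint argument as in [6].

**Theorem 5.** *Let $0\le k<n$. For $F_n$ we have $S^k(P)\ne\emptyset$. Moreover, every tree that starts from $S^k(P)$, branches on arbitrary splits, and ends in empty leaves has at least*

$$2^n\Big/\sum_{i=0}^k\binom ni$$

*leaves. For $k\le n/4$, this is at least $2^{n/6}$.*

*Proof.* Under $\mu^0$, let $(\sigma_1,\sigma_2)=(\sigma_3,\sigma_4)$ be uniform. Under $\mu^+$, let $(\sigma_1,\sigma_2)$ be uniform on $\{00,11\}$ and $(\sigma_3,\sigma_4)$ uniform on $\{01,10\}$. For $\mu^-$, exchange the two pairs. Every bit has mean $1/2$ in all three distributions. The means of $(Y,Y')$ are $(\frac14,\frac14)$, $(\frac12,0)$ and $(0,\frac12)$. So the three properties hold.

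We show by induction on $k$ that every state with $|J|\ge k+1$ lies in $S^k(P)$. The case $k=0$ was shown above. For $k\ge1$, let $c$ be an integer vector. On states, $c^\top p=\sum_i c_i^\top\mathbb E_{\mu_i}\sigma$ for some integer vectors $c_i$.

If this value is an integer, the state satisfies every split with normal $c$. Otherwise, the entries of $c_i$ have an odd sum for some open block $i$. Close that block by Lemma 6. The resulting states have integer $c^\top p$, and they lie in $S^{k-1}(P)$. This completes the induction.

For $\alpha\in\{0,1\}^n$, let $p(\alpha)$ be the integer offset vector in which block $i$ carries the pattern $(\alpha_i,\alpha_i,\alpha_i,\alpha_i)$. Both possible patterns have $s=0$. So for $\alpha\ne\beta$, the midpoint of $p(\alpha)$ and $p(\beta)$ is the offset vector of a state with open set $\{i\mid\alpha_i\ne\beta_i\}$.

Every $p(\alpha)$ satisfies the branching constraints of some leaf. If $p(\alpha)$ and $p(\beta)$ satisfy those of the same leaf, so does that state. Since the leaf is empty, $\alpha$ and $\beta$ differ in at most $k$ positions. Each leaf thus accounts for at most $\sum_{i\le k}\binom ni$ vectors $\alpha$. For $k\le n/4$, the entropy bound on binomial sums shows that this is at most $2^{0.812n}$. □

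*Remark 1.* The bound extends to split cuts $c^\top p\le\delta$ in the offsets alone, of any rank and at any node, if each cut is counted as two leaves. Indeed, we may take $c$ and $\delta$ integer and branch on $(c,\delta)$ instead. The child with $c^\top p\ge\delta+1$ is then closed by the split from which the cut was derived. This covers multi-circuit cuts iterated to any depth. Theorem 5 makes no claim about cuts that involve event times and are generated below the root.

## 6 The Number of Closures That Certify Infeasibility

We now bound the number of closures that an infeasible instance can require in the pure integer model. We use the fact that $F'=Q'\cap F$ for every face $F$ of a rational polyhedron $Q$, where the prime denotes the Chvátal closure [17, Section 23.1]. Improving an inequality by emptying its face is a standard device, see [7]. We apply it to a whole family of inequalities at once.

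**Theorem 6.** *Every infeasible PESP instance has $P^{(k)}=\emptyset$ for $k=3(|V|-1)\lfloor T/2\rfloor^2+3$.*

*Proof.* Put $\rho:=\lfloor T/2\rfloor$. Let $t$ be the vector of tensions on a spanning forest with $m\le|V|-1$ arcs, shifted by integers so that $t\in[-\rho,\rho]^m$ on $P$.

For integer $v$, the Chvátal closure of $P\cap\{t=v\}$ is empty. Indeed, each arc outside the forest confines the offset of its fundamental circuit to an interval. If all these intervals contained integers, the instance would be feasible.

For $v\in\{-\rho,\dots,\rho\}^m$ put

$$f_v:=2v^\top t-\|v\|^2=\|t\|^2-\|t-v\|^2.$$

These are integer affine forms, and $f_v\le m\rho^2$ on $P$.

Suppose that $f_v\le M$ holds on $P^{(k)}$ for all $v$, with $M$ an integer. On the face $f_v=M$, the point $v$ is a nearest integer point to $t$, so $|t_i-v_i|\le1/2$ for all $i$. The closure of this face satisfies $t=v$, and its second closure is empty. Hence $f_v<M$ on $P^{(k+2)}$, and $f_v\le M-1$ on $P^{(k+3)}$, for all $v$ simultaneously.

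After $3(m\rho^2+1)$ closures we obtain $f_0\le-1$, although $f_0$ is identically zero. □

For fixed $T\ge60$ this is optimal up to a constant factor, even at bounded treewidth and even for split closures of the pure integer model.

The *parity block* has six bits. Its patterns are those in which both triples $(\sigma_1,\sigma_2,\sigma_3)$ and $(\sigma_4,\sigma_5,\sigma_6)$ have even sum. Its base events are the subset sums of the first triple and the subset sums of the second. The exit is $\sigma_1+\sigma_2+\sigma_3$ and the entry is $\sigma_4+\sigma_5+\sigma_6$.

**Theorem 7.** *For $T\ge60$, the fan of $n$ parity blocks is infeasible, and $S_*^k(P)\ne\emptyset$ whenever $n\ge36k+1$.*

*Proof.* An integer point of $P$ lies in $P^{(1)}$, so (5) applies to it. The windows of the short arcs then give $0\le\xi_j\le1$ and $\xi_1+\xi_2+\xi_3\le2$. They also show that each of $\xi_1,\xi_2,\xi_3$ is at most the sum of the other two. Hence $\xi_1+\xi_2+\xi_3$ is even, and likewise $\xi_4+\xi_5+\xi_6$. Every difference $\tau[v_i]-\tau[v_{i-1}]$ is therefore even, which contradicts $\tau[v_n]-\tau[v_0]=1$.

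Let $\Omega_0$ be the set of patterns with $s=0$. It consists of the zero pattern and the nine patterns in which both triples have sum two. It spans the hyperplane $s=0$ of $\mathbb R^6$.

Let $\mu^0$ give mass $3/4$ to zero and mass $1/36$ to each of the other nine patterns. Under $\mu^+$, the second triple is zero, and the first is zero with probability $1/2$ and otherwise uniform among the triples of sum two. Define $\mu^-$ symmetrically. Every bit has mean $1/6$ under both $\mu^0$ and $\frac12(\mu^++\mu^-)$. As all events are linear in the bits, the three properties of Section 5.3 hold.

We show by induction that every state with $|J|\ge36k+1$ lies in $S_*^k(P)$. Let $k\ge1$, and let $\varphi$ be an integer linear form in $(\pi,p)$. On the points of Section 5.3,

$$\varphi=c_0+\sum_ic_i^\top\mathbb E_{\mu_i}\sigma$$

with $c_0$ and all $c_i$ integer. Call an open block $i\ne\min J$ *sensitive* if $c_i^\top\sigma$ is not constant on $\Omega_0$.

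*Case 1: at least 36 blocks are sensitive.* In each of 36 such blocks, choose two patterns of $\Omega_0$ with different values of $c_i^\top\sigma$. Moving mass $1/36$ from the lower to the higher one raises $\varphi$ by at least one in total. The opposite move lowers it by the same amount. The state is the midpoint of the two resulting points. If it violates a split with normal $\varphi$, then both points satisfy that split. Each of them is a convex combination of states with $|J|-36$ open blocks, so both lie in $S_*^{k-1}(P)$.

*Case 2: at most 35 blocks are sensitive.* Close them and the first open block by Lemma 6. The resulting states lie in $S_*^{k-1}(P)$. In every block that remains open, $c_i^\top\sigma$ vanishes on $\Omega_0$. It is thus a multiple of $s$, and an integer multiple because $s$ has coefficients $\pm1$. The mean of $s$ in an open block is $0$ or $\pm1$. So $\varphi$ is an integer at all the resulting states. □

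**Corollary 1.** *Fix $T\ge60$. Over all infeasible PESP instances with at most $N$ events, the largest number of Chvátal closures needed to reach the empty set is $\Theta(N)$. The same holds for split closures of the pure integer model. The lower bound is attained at bounded treewidth.*

*Remark 2.* All event times in our states lie in $[6,31]$. So Theorems 4 to 7 remain true if the bounds $0\le\pi\le T-1$ are added to (1). We do not claim this for Theorems 2 and 3, which concern (1) and the cycle formulation.

## 7 Conclusions

Declaring the event times integer does not change the optimal value of a PESP instance, yet it can replace an exponential branch-and-cut tree by linearly many cuts of rank at most two. The decisive cuts round combinations of inequalities with reversed arcs. Multi-circuit cuts, which use only the offsets, cannot match this power, and no choice of cycle basis recovers it. The second closure has its limits too: on other instances, linearly many closures are necessary, and for a fixed period time that many always suffice to certify infeasibility.

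Our instances are easy for dynamic programming, so the lower bounds concern the proof methods and not the difficulty of the instances. It remains open whether a size bound exponential in the number of arcs holds for the pure integer model. We have made no computational study. The results suggest adding the inequalities (2) with $R\ne\emptyset$ to the pool from which rank-two cuts are separated in [12].
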